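# Competitive Algorithms for Multi-Agent Ski-Rental with Hierarchical Group Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent ski-rental, $M$ agents start on the same day, leave at unknown times, and may buy one discounted pass for the whole group. We determine the competitive ratio when passes are offered to an arbitrary hierarchy of subgroups at arbitrary prices. It is $\Theta((\log\log M)^2)$ for deterministic policies and $\Theta(\log\log M)$ for randomized policies. The deterministic bound is exponentially smaller than the ratio of break-even thresholds. It follows from a theorem about online covering: a laminar set system whose requests arrive in $r$ batches has deterministic ratio $O(\log^2 r)$, whatever its size and depth, and this is tight. The lower bounds come from Carleson's counterexample in two-parameter harmonic analysis and from a new adaptive version of it. Our randomized policy meets its guarantee for every coalition of agents simultaneously, which no deterministic policy can do. When passes may overlap arbitrarily, the optimal ratio is $(1+o(1))\ln M/\ln\ln M$, with or without randomization.

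## 1 Introduction

A skier who does not know the length of the season can rent for $1$ per day or buy once for $B$. This ski-rental problem is the basic example of an irrevocable decision under uncertainty. As $B$ grows, its optimal competitive ratio tends to $2$ for deterministic policies [10] and to $e/(e-1)$ for randomized ones [9].

Wang, Sun, Beyhaghi, Lui, Hajiesmaili and Wierman [15] observed that such decisions are often made by groups. In their model, $M$ agents start together and drop out at unknown times. Besides individual passes, there is one discounted pass for everybody. Their leading example is a service that sells personal and institutional subscriptions. Such a service may also sell to a lab, a department or a consortium. Likewise, a shared energy installation may serve a building, a block or a district. The passes are then nested, and agents who buy a small one may soon need a larger one.

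How much does uncertainty cost when group discounts have this structure? If agents could arrive at any time, we would face a version of the parking permit problem, whose deterministic ratio is logarithmic [12, 13]. The distinctive feature of [15] is that nobody arrives: all agents are visible on the first day, and the only news is who has left. We determine how much this feature helps.

**Theorem 1.** *For hierarchical passes and at most $M$ agents, the optimal overall competitive ratio is $\Theta((\log\log M)^2)$ for deterministic policies and $\Theta(\log\log M)$ for randomized policies.*

### 1.1 Contributions

▶ Section 2 defines the model for a general menu of passes. Section 3 shows that the natural extension of the break-even threshold of [15] has ratio $\Omega(\log M)$ on hierarchies. It also shows that departures can simulate requests that arrive in batches.

▶ Section 4 treats deterministic policies. We prove that laminar covering with $r$ batches has ratio $\Theta(\log^2 r)$, and deduce the deterministic half of Theorem 1. These matching bounds are our main technical results.

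▶ Section 5 treats randomized policies. Ours splits each price equally among the agents taking part in the purchase. Every coalition pays, in expectation, $O(\log\log M)$ times its own offline optimum. This addresses the cost-sharing direction raised in [15]. The bound is optimal even for the total cost alone.

▶ Section 6 determines the ratio for arbitrary menus, including its leading constant.

**Table 1.** Optimal competitive ratios.

| Menus and objective | Deterministic | Randomized |
|---|---|---|
| Hierarchical, overall | $\Theta((\log\log M)^2)$ (Thms. 7, 10) | $\Theta(\log\log M)$ (Thms. 11, 13) |
| Hierarchical, coalition | $\Omega(\sqrt{\log M})$ (Prop. 14) | $\Theta(\log\log M)$ (Thms. 11, 13) |
| Arbitrary, overall | $(1+o(1))\frac{\ln M}{\ln\ln M}$ (Thm. 15) | $(1+o(1))\frac{\ln M}{\ln\ln M}$ (Thm. 15) |

**Overview of technical challenges.** Because the agents start together, only $O(\log M)$ time scales matter. At each scale, however, any set of agents may leave. The usual analysis charges once per price class, and the obvious alternative charges once per time scale. Both give $O(\log M)$. We instead split the time scales in half recursively, and between the halves we buy passes that make their optima nearly additive.

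For lower bounds, the usual constructions spend a separate round on every request. Transferred to our model by Lemma 4, they give only $\Omega(\log\log M)$ for deterministic policies and $\Omega(\log\log\log M)$ for randomized ones. Tight bounds require an adversary that works in many parts of the hierarchy at once.

### 1.2 Related Works

**Ski-rental problems.** The closest model is that of Wang et al. [15]. Our proofs do not depend on its results. Wu, Bao and Yuan [16] study single-item and all-item purchases under arbitrary demand. Zhang and Conitzer [17] obtain constant ratios for submodular prices when a purchase can be upgraded by paying the difference. Here, as in [15], an earlier pass earns no credit. Istrate, Bonchis and Bogdan [7] study agents who pledge money toward one common license.

**Parking permits and online covering.** Meyerson [12] proved ratios $\Theta(K)$ and $\Theta(\log K)$ for deterministic and randomized algorithms with $K$ permit types. Coester and Turoczy [5] sharpened these to $K$ and $\ln K+\ln\ln K+O(1)$. For intervals on $n$ elements, Naor, Umboh and Williamson [13] established the deterministic ratio $\Theta(\log n)$ and the fractional ratio $\Theta(\log\log n)$. Laminar covering has also been studied with predictions [4]. Martínez Mori and Samaranayake [11] study batched set cover in terms of the VC-dimension of the batches. We know of no earlier tight bound for laminar covering in terms of the number of batches.

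Our accounts in Section 3 are standard dual variables [2]. The randomized upper bound combines price rounding [12, 13] with exponential thresholds [2, 9]. The lower bound in Section 6 spreads over time the familiar hidden-set adversary for online set cover (compare [1]).

**Two-parameter harmonic analysis.** Carleson [3] constructed families of rectangles that obey a packing condition in every rectangle but have a very small union; see also [6]. Lemma 12 is his construction, in the dyadic form of Tao's exposition [14]. Our contributions here are its use as an online lower bound and the adaptive construction of Lemma 9. The closure in Lemma 5 is analogous to enlarging a set through its maximal function, as in Journé's covering lemma [8].

## 2 Model Formulation for Multi-Agent Ski-Rental with a Menu of Passes

The agents form a set $\mathcal M=\{1,\dots,M\}$. A *menu* is a known family of nonempty subsets of $\mathcal M$, called *passes*, with prices $c(v)\in\mathbb N^+$. For a family $P$ of passes, let $c(P)=\sum_{v\in P}c(v)$. A menu is *hierarchical*, or *laminar*, if any two passes are nested or disjoint. The menu of [15] consists of the singletons at price $B$ and $\mathcal M$ at price $G$.

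An instance is a vector $\mathcal I=(N_1,\dots,N_M)$ of positive integers. Agent $m$ is active on days $1,\dots,N_m$.

**Decisions and policies.** Each day, a policy sees who is active and may buy passes. A pass covers its members from that day on. Every active agent who remains uncovered rents for $1$. For randomized policies, the instance is fixed before the random choices.

**Cost.** The price of a pass is split equally among its *participants*, a nonempty set of its active members chosen by the policy. We write $\mathrm{Cost}_m$ for the rent and shares paid by agent $m$.

### 2.1 Benchmark Offline Policies and Competitive Ratios

A coalition $S\subseteq\mathcal M$ that knows the instance and acts alone pays

$$\mathrm{OPT}(\mathcal I;S)=\min_P\Big\{c(P)+\sum_{m\in S\setminus\bigcup P}N_m\Big\}.$$

We abbreviate $\mathrm{OPT}(\mathcal I;\mathcal M)$ to $\mathrm{OPT}$. The *overall* and *coalition* competitive ratios of a policy are

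$$\mathrm{CR}^{(\mathrm{OV})}=\sup_{\mathcal I}\frac{\mathbb E\sum_{m}\mathrm{Cost}_m}{\mathrm{OPT}},\qquad \mathrm{CR}^{(\mathrm{CO})}=\sup_{\mathcal I,\,S\ne\emptyset}\frac{\mathbb E\sum_{m\in S}\mathrm{Cost}_m}{\mathrm{OPT}(\mathcal I;S)}.$$

The first is the overall ratio of [15] at the initial state. The second is at least as large, and it asks that the expected payments lie in an approximate core. The *optimal ratio* of a class of menus is the supremum, over its menus with at most $M$ agents, of the best ratio on that menu.

We write $\log$ for $\log_2$. The proofs are in the appendices.

## 3 Warm-up: Break-Even Thresholds and Batched Covering

### 3.1 The Break-Even Policy

Give each agent an *account* $y_m(s)$ in continuous time, with $y_m(0)=0$. A pass $v$ is *tight* when $\sum_{m\in v}y_m(s)=c(v)$. Account $m$ grows at rate $1$ until time $N_m$ or until a pass containing $m$ is tight, whichever comes first. Let $y_m$ be its final value, so that $y_m(s)=\min\{s,y_m\}$. On day $t$, a policy can compute this process up to time $t$.

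**Lemma 2.** *(a) Every coalition satisfies $\sum_{m\in S}y_m\le\mathrm{OPT}(\mathcal I;S)$. (b) In a hierarchical menu, the union of the passes that are tight at time $s$ can be covered at price at most $\min\{Ms,\mathrm{OPT}\}$.*

The *break-even policy* buys, on day $t$, the maximal passes that are tight at time $t$ and not yet owned. For the menu of [15], the first tight time is their threshold $\min\{(G-\sum_{n\le\ell}N_n)/(M-\ell),\,B\}$, where agents $1,\dots,\ell$ have left. In a hierarchy, this rule can pay for every level.

**Proposition 3.** *For $M=2^{d+1}-1$, there is a hierarchical menu on which the break-even policy has overall ratio at least $(d+1)/4$.*

### 3.2 Departures Simulate Batches

In *batched covering*, we know a laminar family with positive prices that covers a finite set $X$. In each round $j=1,\dots,r$, a possibly empty batch $R_j\subseteq X$ is revealed. The algorithm must cover it immediately, and purchases are permanent. The benchmark is $\mathrm{opt}(R_1\cup\dots\cup R_r)$, where $\mathrm{opt}(R)$ is the least price of a cover of $R$.

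**Lemma 4.** *Consider batched covering with $n$ elements, $r$ rounds and integer prices in $[1,C]$. There is a hierarchical menu with at most $(2nrC)^r$ agents on which any policy of overall ratio $\rho$ yields a $2\rho$-competitive covering algorithm. The algorithm is deterministic if the policy is.*

Both lower bounds in Theorem 1 use the *dyadic system* $\mathcal D_d$. It has one element and one pass for each dyadic interval $I\subseteq[0,1)$ of depth at most $d$, that is, with $|I|\ge2^{-d}$. Pass $I$ costs $|I|$ and covers the elements $I'\subseteq I$. Thus a requested interval must lie inside a *single* purchased interval.

If $E$ is the union of the requested intervals, then $\mathrm{opt}\le|E|$, by buying the maximal ones. After multiplying prices by $2^d$, Lemma 4 embeds $\mathcal D_d$ with

$$M\le(2^{2d+2}r)^r.\tag{1}$$

## 4 Deterministic Policies for Hierarchical Menus

### 4.1 Algorithm Design Challenge and Key Ideas

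Suppose we handle the two halves of the rounds independently. One offline pass may serve both halves, so their optima can sum to twice the true optimum. We prevent this by buying, between the halves, every pass that the first half has used substantially.

For $R\subseteq X$ and $0<\varepsilon\le1$, call a pass $v$ *heavy* if $\mathrm{opt}(R\cap v)\ge\varepsilon c(v)$. The *closure* $\mathrm{Cl}_\varepsilon(R)$ is the family of maximal heavy passes.

**Lemma 5.** *(a) $c(\mathrm{Cl}_\varepsilon(R))\le\mathrm{opt}(R)/\varepsilon$. (b) If $R'$ meets no pass of $\mathrm{Cl}_\varepsilon(R)$, then*

$$\mathrm{opt}(R)+\mathrm{opt}(R')\le(1+\varepsilon)\,\mathrm{opt}(R\cup R').$$

**Algorithm 1: $\mathrm{Cover}(k)$, for $2^k$ rounds.** If $k=0$, buy an optimal cover of the batch. Otherwise:

1. Run $\mathrm{Cover}(k-1)$ on the first half of the batches, and let $R$ be their union.
2. Buy $\mathrm{Cl}_{1/k}(R)$.
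3. Run a fresh copy of $\mathrm{Cover}(k-1)$ on the second half, deleting from each batch the elements covered in step 2.

**Theorem 6.** *$\mathrm{Cover}(k)$ is $(k+1)^2$-competitive on every laminar family.*

The values $\mathrm{opt}(R\cap v)$ can be computed by dynamic programming on the hierarchy, so the algorithm runs in polynomial time.

### 4.2 Order-Optimal Deterministic Policy

Set $k=\lceil\log\log(2M)\rceil$ and $r=2^k$. The policy buys only on days $2^j$, for $j=0,1,\dots$. On day $2^j$, it forms a batch $R_j$ of all active agents who lie in a pass that is tight at time $2^j$ and who were in no earlier batch.

For $e=0,1,\dots$, *epoch* $e$ consists of the batches with $er\le j<(e+1)r$. The policy gives each epoch to a fresh copy of $\mathrm{Cover}(k)$ and follows its purchases, skipping passes with no active member.

**Theorem 7.** *On every hierarchical menu, this policy has*

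$$\mathrm{CR}^{(\mathrm{OV})}\le3\big(\lceil\log\log(2M)\rceil+1\big)^2+2.$$

Up to constant factors, Theorems 6 and 7 also hold when the passes are arbitrary intervals on a line (Appendix B.2).

### 4.3 Lower Bound

We first give the intuition for the square. Suppose an adversary forces ratio $w$ while requesting a set of density $\theta$. Run it at a fine scale throughout $[0,1)$, and then again at a coarse scale. The two requested sets overlap in a fraction $\theta$ of their length, so the ratio should grow by about $w\theta$. The algorithm can preempt this by buying $[0,1)$, which adds about $1/\theta$ to its ratio. At $\theta\approx w^{-1/2}$, a constant factor in the number of rounds gains about $\sqrt w$.

The difficulty is that the algorithm can interrupt the recursive runs and can steer later requests away from earlier ones. The following invariant withstands both.

**Definition 8.** Fix $\alpha=2^{-10}$. A *$(w,\theta)$-adversary* of depth $d$ and length $r$ is an adaptive strategy for choosing $r$ batches in $\mathcal D_d$ with the following property. For every feasible sequence of purchases, the total payment $\mathrm{Pay}$ and the union $E$ of the requests satisfy

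$$|E|\le\theta,\qquad\mathrm{Pay}\ge\alpha+w|E|.$$

**Lemma 9 (Amplification).** *Let $L=2^{19}$. Suppose there is a $(w,\theta)$-adversary of depth $d$ and length $r$, with $w\theta^2\ge1/2$. Then there is a $(w+2\alpha/\theta,\ \theta/2)$-adversary of depth $L(d+4)$ and length $Lr$.*

**Theorem 10.** *The optimal deterministic ratio for batched covering with $r$ rounds is $\Omega(\log^2r)$. The optimal deterministic overall ratio for hierarchical menus is $\Omega((\log\log M)^2)$.*

## 5 Randomized Policies for Hierarchical Menus

### 5.1 Randomized Policy Framework

Round every price up to a power of two, denoted $\hat c(v)$. Discard each pass that is strictly contained in a pass of no larger rounded price. Run the accounts on this reduced menu, and let

$$\varphi_v(s)=\frac1{\hat c(v)}\sum_{m\in v}y_m(s),\qquad f=\lfloor\log M\rfloor+2,\qquad\lambda=\ln(f+1).$$

Each remaining pass draws an independent threshold in $[1/2,1]$ with distribution function

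$$F(\varphi)=\frac{e^{\lambda(2\varphi-1)}-1}{f}.$$

Pass $v$ *fires* at the first time $s$ when $\varphi_v(s)$ reaches its threshold. It is bought on day $\lceil s\rceil$ unless a pass containing it fired earlier. Its participants are its members with $y_m(s)=s$, all of whom are active that day. The accounts evolve independently of the purchases.

**Theorem 11.** *On every hierarchical menu, this policy has $\mathrm{CR}^{(\mathrm{CO})}\le2+8\ln(\log M+3)$.*

### 5.2 Lower Bound

A *dyadic rectangle* is a product of two dyadic subintervals of $[0,1)$.

**Lemma 12 (Carleson [3]; see [14]).** *For every $k\ge0$, there is a family $\mathcal Q_k$ of dyadic rectangles, with sides at least $2^{-(2^k-1)}$, such that:*

1. *the areas of its members sum to $1$;*
2. *for every dyadic rectangle $T$, the members contained in $T$ have total area at most $|T|$;*
3. *its union has area at most $4/(k+4)$.*

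We read the horizontal coordinate as a position in the hierarchy. The vertical coordinate is the adversary's random string, of which one more bit is used in each round. An online algorithm then has to enclose each member of $\mathcal Q_k$ in a single dyadic rectangle, while the offline optimum pays only for their union.

**Theorem 13.** *Every randomized algorithm for $\mathcal D_{2^k-1}$ with $2^k$ rounds has ratio at least $1+k/4$. The optimal randomized overall ratio for hierarchical menus is at least $\frac18\log\log M-O(1)$.*

Theorems 7, 10, 11 and 13 together prove Theorem 1.

### 5.3 Coalitions Need Randomization

Theorem 11 has no deterministic counterpart, even with one group pass.

**Proposition 14.** *For the menus of [15], the optimal deterministic coalition ratio is $\Omega(\sqrt{\log M})$.*

## 6 Policies for Arbitrary Menus

Let $K\ge2$ be the least integer with $K^K\ge M$. On day $K^j$, for $j=0,1,\dots$, let $A_j$ be the set of active uncovered agents. Buy a family $P$ that minimizes

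$$c(P)+K^{j+1}\,\Big|A_j\setminus\bigcup P\Big|.$$

We place no limit on computation in this section.

**Theorem 15.** *This deterministic policy has overall ratio at most $K+4=(1+o(1))\ln M/\ln\ln M$ on every menu. The optimal randomized overall ratio for arbitrary menus is at least $(1-o(1))\ln M/\ln\ln M$.*

The common starting day alone therefore gives a nearly logarithmic ratio. The exponential improvement in Theorem 1 also needs the structure of the menu.

## 7 Conclusion

For agents who start together, nested group discounts have an unbounded but very slowly growing competitive ratio. Randomization improves it quadratically and also protects every coalition. Deterministic policies reach the optimal order by buying some passes well before they break even.

**Future directions.** *Constants.* The constant in Theorem 10 is very small, and we have not determined the leading constants in Theorem 1. *Randomized batches.* For batched covering with unrestricted depth, Theorem 13 gives $\Omega(\log r)$, and we do not know whether this is tight. *Deterministic cost sharing.* We have not determined the optimal deterministic coalition ratio for hierarchies.

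# Appendix

Appendices A, B, C and D contain the proofs for Sections 3, 4, 5 and 6, respectively.

## A Proofs for the Warm-up

### A.1 Proof of Lemma 2

The accounts satisfy $y_m\le N_m$ and $\sum_{m\in v}y_m\le c(v)$. Summing these inequalities over the renters and passes of an optimal solution for $S$ gives (a).

The maximal tight passes are disjoint, so their total price is at most $\sum_my_m(s)$. This is at most $Ms$, and at most $\mathrm{OPT}$ by (a). ∎

### A.2 Proof of Proposition 3

Place one agent at each vertex of a complete binary tree of height $d$, and set every $N_m=d+1$. For each vertex of height $j$, offer its subtree at price $c_j$, where $c_0=1$ and $c_j=2c_{j-1}+j+1$.

For $j\ge1$, the accounts in a pass of height $j$ sum to at most $2c_{j-1}+s$ at time $s$. So the pass is not tight before time $j+1$, and by induction it becomes tight exactly then. The policy therefore buys every pass and pays $\sum_j2^{d-j}c_j\ge(d+1)2^d$. On the other hand,

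$$\mathrm{OPT}\le c_d=2^d\sum_{j=0}^d(j+1)2^{-j}\le4\cdot2^d.\qquad∎$$

### A.3 Proof of Lemma 4

Let $K=2nrC$ and $\Lambda=nrK^{r-1}$. For each $x\in X$ and $1\le j\le r$, create $K^{r-j}$ agents of *type* $(x,j)$. There are at most $\Lambda\le K^r$ agents. Each set $v$ becomes a pass of price $\Lambda c(v)$ that contains all types $(x,j)$ with $x\in v$.

Given the batches, let type $(x,j)$ be active for $K^j$ days if $x\in R_j$, and for $K^{j-1}$ days otherwise. The observations through day $K^j$ depend only on $R_1,\dots,R_j$.

In round $j$, the covering algorithm simulates the policy through day $K^j$ and copies its purchases. If some $x\in R_j$ is still uncovered, it buys any set containing $x$, for at most $C$. In that case type $(x,j)$ has paid rent $K^r\ge\Lambda C$. Hence the algorithm pays at most $1/\Lambda$ times the cost of the policy. It postpones all purchases until the first nonempty batch, so we may assume $\mathrm{opt}\ge1$.

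Offline, one can buy an optimal cover of the requests and let the types with $x\notin R_j$ rent. Each such type pays at most $K^{r-1}$. Thus $\mathrm{OPT}\le\Lambda(\mathrm{opt}+1)\le2\Lambda\,\mathrm{opt}$. ∎

## B Proofs for Deterministic Policies

### B.1 Proofs of Lemma 5 and Theorem 6

*Lemma 5(a).* Let $P$ be an optimal cover of $R$. Every $u\in P$ has $\mathrm{opt}(R\cap u)=c(u)$, since otherwise it could be replaced more cheaply. So $u$ is heavy and lies in exactly one of the disjoint passes of $\mathrm{Cl}_\varepsilon(R)$. For each such pass $v$, the members of $P$ inside $v$ therefore cover $R\cap v$. Hence

$$\varepsilon\,c(\mathrm{Cl}_\varepsilon(R))\le\sum_{v\in\mathrm{Cl}_\varepsilon(R)}\mathrm{opt}(R\cap v)\le c(P).$$

*Lemma 5(b).* Split an optimal cover of $R\cup R'$ into the family $P'$ of passes that meet $R'$ and the remaining family $P''$. Then $\mathrm{opt}(R')\le c(P')$. No pass of $P'$ is heavy, so

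$$\mathrm{opt}(R)\le c(P'')+\sum_{u\in P'}\mathrm{opt}(R\cap u)\le c(P'')+\varepsilon c(P').$$

Adding the two inequalities proves the claim. ∎

*Theorem 6.* We use induction on $k$, the case $k=0$ being immediate. Every request is covered on time, either by a recursive call or by step 2. Let $R'$ be the union of the batches given to the second call. By induction and Lemma 5, the total price is at most

$$k^2\big(\mathrm{opt}(R)+\mathrm{opt}(R')\big)+k\,\mathrm{opt}(R)\le(k^2+2k)\,\mathrm{opt}(R\cup R').$$

Since $R\cup R'$ is a subset of the requests, the theorem follows. ∎

### B.2 Proof of Theorem 7

*Rent.* If $y_m=N_m$, agent $m$ rents for at most $y_m$ days. Otherwise a pass containing $m$ is tight at time $y_m$. Let $j\ge0$ be least with $2^j\ge y_m$. From day $2^j$ on, agent $m$ is covered or inactive, so it rents for at most $2^j-1\le2y_m$ days. By Lemma 2(a), the total rent is at most $2\,\mathrm{OPT}$.

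*Purchases.* Let $o_e$ be the optimal price of covering the requests of epoch $e$. Lemma 2(b) gives

$$o_e\le\min\{\mathrm{OPT},\ M2^{(e+1)r-1}\}.$$

If there are no requests, nothing is bought. Otherwise let $e^*$ be the last epoch with a request.

Suppose $e^*\ge2$. An agent $m\in R_j$ with $j\ge1$ lies in no tight pass at time $2^{j-1}$, because it was not requested earlier. So $y_m\ge2^{j-1}$, and therefore $\mathrm{OPT}\ge2^{e^*r-1}$. Since $2^r\ge2M$,

$$\sum_{e\le e^*-2}o_e\le M\,\mathrm{OPT}\sum_{i\ge1}(2M)^{-i}\le\mathrm{OPT}.$$

Thus $\sum_eo_e\le3\,\mathrm{OPT}$ for every value of $e^*$. By Theorem 6, purchases cost at most $3(k+1)^2\,\mathrm{OPT}$. ∎

*Interval menus.* Any finite family of intervals has a subfamily with the same union that covers each point at most twice. This gives Lemma 2(b) with a factor $2$.

Define the closure as such a subfamily of the maximal heavy intervals. Each interval $u$ of an optimal cover is heavy, so every closure interval that meets $u$ contains an endpoint of $u$. There are at most four of these, which gives Lemma 5(a) with a factor $4$. The proof of Lemma 5(b) is unchanged. Theorems 6 and 7 follow with additional factors $4$ and $8$.

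### B.3 Proof of Lemma 9

Let $\mathcal A$ be the given adversary, and put $h=d+4$. For $1\le i\le L$, *band* $i$ consists of the dyadic intervals of depths $(L-i)h,\dots,(L-i)h+h-1$. Later bands thus contain longer intervals.

The longest intervals of band $i$ are its *blocks*. Each block splits into eight equal *cells*. A copy of $\mathcal A$ scaled to a cell uses only intervals of band $i$.

**Step 1: Layers.** The new adversary plays layers $1,2,\dots$, each of $r$ rounds. It keeps a growing list of *blocked* intervals. A purchase made in layer $i$ is *early* if it belongs to a band greater than $i$. Early purchases join the list at the end of the layer. The only other addition to the list is made in Step 3.

At the start of layer $i$, let $Z_i$ be the union of the blocked intervals in bands $\ge i$. A block $Q$ of band $i$ is *usable* if $|Z_i\cap Q|\le\frac\alpha2|Q|$. In each usable block, choose one cell $C$ with $|Z_i\cap C|\le\frac\alpha2|C|$, which exists by averaging.

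Run scaled copies of $\mathcal A$ in all chosen cells in parallel. Forward their requests to the algorithm, except those contained in a blocked interval. Report the following purchases to the copy in cell $C$:

- in its first round, the maximal blocked intervals of band $i$ inside $C$, which we call *virtual* purchases;
- the interval $I\cap C$, whenever the algorithm buys, during this layer, an interval $I$ of a band $\ge i$ that meets $C$.

These reports are feasible for the copy. A request that is not forwarded lies in a blocked interval. That interval does not contain $C$, so the request lies in a virtual purchase. A forwarded request is covered by a real purchase in a band $\ge i$. If that purchase had been made before layer $i$, it would have been early and hence blocked. So it was made in this layer and was reported.

Let $\mathrm{Pay}$ be the real payment so far, and let $E$ be the union of the forwarded requests so far. The adversary *stops* after the first layer at whose end

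$$\mathrm{Pay}-w|E|\ge2\alpha,$$

and issues only empty batches afterwards. We will show that it stops within $L$ layers and that $|E|\le\theta/2$ at that point. This proves the lemma, because then

$$\mathrm{Pay}\ge2\alpha+w|E|\ge\alpha+(w+2\alpha/\theta)|E|.$$

**Step 2: Accounting.** Let $E_i$ be the union of the requests forwarded in layer $i$, and let $U_i$ be the total length of its usable blocks. The set $E_i$ occupies at most a fraction $\theta/8$ of each block of band $i$. In particular, $|E_i|\le\theta/8$.

The purchases reported in a cell $C$ cost at least $\alpha|C|+w|E_i\cap C|$. At most $\frac\alpha2|C|$ of this is virtual. The chosen cells have total length $U_i/8$.

A real purchase $I$ generates reports of total price at most $|I|$. If it is early, it is a union of blocks, so the total is at most $|I|/8$. Let $D$ be the total price of early purchases. Summing over the completed layers gives

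$$\mathrm{Pay}-w|E|\ \ge\ \frac\alpha{16}\sum_iU_i+\frac78D+w\Big(\sum_i|E_i|-|E|\Big).$$

All three terms are nonnegative. So after any layer at which the adversary does not stop,

$$\sum_iU_i<32,\qquad D<4\alpha,\qquad\sum_i|E_i|-|E|<\frac{2\alpha}w\le4\alpha\theta^2.\tag{2}$$

We also need a lower bound on the usable length. Let $Z$ be the union of the currently blocked intervals, and let $\beta$ be the sum of their lengths. An unusable block of band $i$ either lies inside a blocked interval, or has more than a fraction $\alpha/2$ covered by blocked intervals of band $i$. Each blocked interval belongs to just one band. Hence every set $\mathcal J$ of completed layers satisfies

$$\sum_{i\in\mathcal J}U_i\ \ge\ |\mathcal J|\,(1-|Z|)-\frac{2\beta}\alpha.\tag{3}$$

**Step 3: Seeding.** The first stage lasts until the adversary stops or a layer ends with $|E|\ge\theta/8$. Throughout this stage $|E|\le\theta/4$, and $|Z|\le\beta\le D$.

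After $i$ layers of this stage without stopping, (2) and (3) give $i(1-4\alpha)-8<32$, so $i\le40$. If the adversary stops in this stage, we are done. Otherwise the stage ends at a layer $a\le40$. Let $W$ be the set $E$ at that moment, so that $\theta/8\le|W|\le\theta/4$.

Call an interval $I$ in a band greater than $a$ *poor* if $|W\cap I|<\frac\theta{16}|I|$. Add the maximal poor intervals to the blocked list, and let $\Gamma$ be their union. They are disjoint, so $|W\cap\Gamma|\le\theta/16$.

The complement of $\Gamma$ is a union of blocks of band $a$. Each of the first $a$ layers fills at most a fraction $\theta/8$ of such a block, so $W$ has density at most $5\theta$ there. Thus $\theta/8\le\theta/16+5\theta(1-|\Gamma|)$, which gives

$$1-|\Gamma|\ge\frac1{80}.\tag{4}$$

**Step 4: Later requests overlap the seed.** No request forwarded in a layer $i>a$ is poor. Since $E_i$ is the disjoint union of its maximal requests, $|E_i\cap W|\ge\frac\theta{16}|E_i|$. Therefore

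$$\sum_i|E_i|-|E|\ \ge\ \sum_{i>a}|E_i\cap W|\ \ge\ \frac\theta{16}\sum_{i>a}|E_i|.$$

As long as the adversary has not stopped, (2) gives $\sum_{i>a}|E_i|<64\alpha\theta=\theta/16$. The stopping layer adds at most $\theta/8$. At the stop, then,

$$|E|\le\frac\theta4+\frac\theta{16}+\frac\theta8<\frac\theta2.$$

**Step 5: Termination.** Suppose that all $L$ layers end without a stop. By (2) and (4), we have $1-|Z|\ge\frac1{80}-4\alpha>\frac1{128}$ and $\beta\le1+4\alpha$. Then (3) gives

$$\sum_{i=1}^LU_i\ \ge\ \frac{L}{128}-\frac2\alpha-8=4096-2056>32.$$

This contradicts (2). ∎

### B.4 Proof of Theorem 10

Set $\theta_k=1/(1+\alpha k)$ and $w_k=(1+\alpha k)^2/2$, so that $w_k\theta_k^2=1/2$. Requesting $[0,1)$ once is a $(w_0,\theta_0)$-adversary of depth $0$ and length $1$. Moreover,

$$w_{k+1}=w_k+\frac\alpha{\theta_k}+\frac{\alpha^2}2\le w_k+\frac{2\alpha}{\theta_k},\qquad\theta_{k+1}\ge\frac{\theta_k}2.$$

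Decreasing $w$ or increasing $\theta$ preserves Definition 8. Lemma 9 therefore gives, for every $k$, a $(w_k,\theta_k)$-adversary of length $2^{19k}$. Its depth $d_k$ satisfies $d_{k+1}+4\le2L(d_k+4)$, so $d_k\le2^{20k+2}$.

Against a deterministic algorithm, this adversary produces a fixed input with $\mathrm{Pay}>w_k|E|\ge w_k\,\mathrm{opt}$. Taking $k=\lfloor(\log r)/19\rfloor$ proves the first claim.

By Lemma 4 and (1), there is a hierarchical menu with at most $2^{2^{O(k)}}$ agents on which every deterministic policy has ratio at least $w_k/2=\Omega(k^2)$. Given $M$, we may therefore take $k=\Omega(\log\log M)$. ∎

## C Proofs for Randomized Policies

### C.1 Proof of Theorem 11

Every original pass lies in a remaining pass whose rounded price is at most twice the original price. Lemma 2(a), applied to the reduced menu, therefore gives

$$\sum_{m\in S}y_m\le2\,\mathrm{OPT}(\mathcal I;S).$$

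It suffices to prove $\mathbb E\,\mathrm{Cost}_m\le(1+4\lambda)y_m$ for each agent $m$.

*Rent.* If $y_m<N_m$, some pass containing $m$ is tight at time $y_m$ and has fired by then. The first pass containing $m$ to fire is bought. So $m$ is covered by day $\lceil y_m\rceil$. In all cases its rent is at most $y_m$.

*Shares.* Extend $F$ by zero below $1/2$. Let $n_v(s)$ be the number of growing accounts in $v$. The firing time of $v$ has density $F'(\varphi_v(s))\,n_v(s)/\hat c(v)$, and each participant pays at most $\hat c(v)/n_v(s)$. By independence of the thresholds, the expected shares of $m$ total at most

$$\int_0^{y_m}\sum_{v\ni m}F'(\varphi_v(s))\prod_{u\supsetneq v}\big(1-F(\varphi_u(s))\big)\,ds.$$

Fix $0<s\le y_m$. A pass $v\ni m$ contributes only if $\varphi_v(s)\ge1/2$, which forces $s\le\hat c(v)\le2Ms$. The passes containing $m$ are nested, so their rounded prices are distinct powers of two. At most $f$ of them contribute.

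On $(1/2,1)$ we have $F'=2\lambda(F+1/f)$. Also,

$$\sum_{v\ni m}F(\varphi_v)\prod_{u\supsetneq v}(1-F(\varphi_u))=1-\prod_{v\ni m}(1-F(\varphi_v))\le1.$$

The integrand is therefore at most $2\lambda(1+f\cdot\frac1f)=4\lambda$. ∎

### C.2 Proof of Lemma 12

We include this known construction because we need its number of scales. Let $\mathcal Q_0$ consist of the unit square. Suppose $\mathcal Q_k$ has sides at least $\delta=2^{-(2^k-1)}$ and a union of area $\sigma$.

For each integer $0\le i<1/\delta$, take the strips

$$[i\delta,\,i\delta+\delta/2)\times[0,1)\qquad\text{and}\qquad[0,1)\times[i\delta,\,i\delta+\delta/2).$$

Form $\mathcal Q_{k+1}$ by compressing and translating one copy of $\mathcal Q_k$ into each strip. The strips have total area $1$, which gives property 1. All sides are at least $\delta^2/2=2^{-(2^{k+1}-1)}$.

Let $T$ be a dyadic rectangle. By induction, the copy in a strip $V$ contributes at most $|T\cap V|$ to the sum in property 2. If $T$ has width less than $\delta$, it contains no member from a horizontal strip. The vertical strips are disjoint, so they contribute at most $|T|$. The case of height less than $\delta$ is symmetric. Otherwise, each of the two kinds of strips covers exactly half of $T$. This proves property 2.

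The vertical copies have a union of area $\sigma/2$, and so do the horizontal copies. Inside any $\delta\times\delta$ grid square, membership in the first union depends only on the horizontal coordinate, and membership in the second only on the vertical coordinate. Their densities in that square therefore multiply. The first density depends only on the row of the square, and the second only on its column. Averaging shows that the two unions meet in area $\sigma^2/4$.

The new union thus has area $\sigma'=\sigma-\sigma^2/4$. Hence $1/\sigma'\ge1/\sigma+1/4$, which gives property 3. ∎

### C.3 Proof of Theorem 13

Draw $z$ uniformly from $[0,1)$. In round $j+1$, for $0\le j<2^k$, request every $I$ such that $I\times J\in\mathcal Q_k$, where $J$ is the dyadic interval of length $2^{-j}$ containing $z$. The union of the requests is the slice of $\bigcup\mathcal Q_k$ at height $z$. Therefore $\mathbb E\,\mathrm{opt}\le4/(k+4)$.

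Fix a deterministic algorithm. Its purchases in round $j+1$ are determined by the dyadic interval $J'\ni z$ of length $2^{-j}$. For each $j$, each such $J'$ and each resulting purchase $I'$, record the rectangle $I'\times J'$. The expected cost equals the total area of the recorded rectangles.

Let $I\times J\in\mathcal Q_k$ and $z\in J$. The request $I$ is covered by a purchase made in the same round or earlier. So $I\times J$ lies inside a recorded rectangle. By properties 1 and 2, the recorded rectangles have total area at least $1$.

Averaging over the random choices of a randomized algorithm gives the ratio $1+k/4$. By (1), the corresponding menu has $\log M=O(4^k)$, so we may take $k=\frac12\log\log M-O(1)$. Lemma 4 loses a factor $2$, which gives the second claim. ∎

### C.4 Proof of Proposition 14

Let $M\ge4$, $H=\sum_{m=1}^M1/m$ and $q=\lfloor\sqrt{H/2}\rfloor$. Set $G=2q\cdot M!$, $B=G/2$ and $N_m=G/(2qm)$.

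On any day $t$ with an active agent, we have $B\ge qt$, and at most $G/(2qt)$ agents are active. So a purchase on day $t$ charges some agent at least $qt$.

If the policy buys on day $t$, truncate the instance at that day. The policy behaves identically through day $t$, and this agent's own optimum is at most $t$. The coalition ratio is then at least $q$.

If the policy never buys, the group pays $GH/(2q)\ge qG\ge q\,\mathrm{OPT}$. ∎

## D Proof for Arbitrary Menus: Theorem 15

**Upper bound.** Let $V_j$ be the minimum computed on day $K^j$. It bounds the cost of *phase* $j$, which consists of days $K^j,\dots,K^{j+1}-1$. Let an optimal solution buy $P^*$ and pay rent $\rho^*$. Then

$$V_j\le c(P^*)+K^{j+1}\,\Big|\Big\{m\notin\bigcup P^*:N_m\ge K^j\Big\}\Big|.$$

Summed over all $j$, the last terms total at most $\frac{K^2}{K-1}\rho^*\le(K+2)\rho^*$.

Let $J$ be least with $K^J>\mathrm{OPT}$. Then $V_J\le c(P^*)<K^{J+1}$, so every active agent is covered in phase $J$ and later phases cost nothing.

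We also have $V_j\le MK^{j+1}\le K^{K+j+1}$. The phases $j\le J-K-2$ thus cost at most $2K^{J-1}\le2\,\mathrm{OPT}$ in total. At most $K+2$ phases remain, and together they cost at most $(K+2)(c(P^*)+\rho^*)$. The ratio is at most $K+4$.

**Lower bound.** Fix integers $b,d\ge2$, and now let $K=db^2$. Take a complete $b$-ary tree of depth $d$, and place $K^{d-j}$ agents at each vertex of depth $j\ge1$. There are at most $K^d$ agents. For each root-to-leaf path, offer a pass for the agents on that path at price $K^d$.

Draw a uniformly random path $u_0,\dots,u_d$. An agent is active for $K^i$ days, where $u_i$ is the deepest path vertex whose subtree contains that agent. Buying the drawn path and letting everyone else rent shows that

$$\mathrm{OPT}\le K^d+\sum_{i=0}^{d-1}\sum_{j>i}b^{j-i}K^{d-j}K^i\le(1+2/b)K^d.$$

Through day $K^i$, the observations depend only on $u_0,\dots,u_i$. For $j\ge1$, call $u_j$ *served* if a pass through it is bought by day $K^j$.

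Consider a purchase on day $t$, and let $i\ge0$ be least with $t\le K^i$. It can serve only vertices $u_j$ with $j\ge i$. Conditionally on the past, it serves $u_j$ with probability at most $b^{-(j-i)}$. So each purchase serves at most $b/(b-1)$ vertices in expectation. The agents at an unserved vertex $u_j$ pay rent $K^d$ in total. The expected cost of any policy is therefore at least $(1-1/b)\,d\,K^d$.

Finally, take $b=\lceil\ln d\rceil+1$ and the largest $d$ with $(db^2)^d\le M$. Then $d=(1-o(1))\ln M/\ln\ln M$, and the ratio is at least $d(1-1/b)/(1+2/b)=(1-o(1))d$. ∎
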